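\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\title{One Eigenvector Test Decides the Erasure Count Under a Shear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
Why should an invertible shear change the number of probes needed to erase a
concept? Jin, Dong, Li, and Chou proved that it does: in a Gaussian model, the
count rises from one to two while sufficient dimension and guarding rank stay
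at one. Their proof solves four regression problems, split by iteration,
penalty, and ridge weight.

We prove the full theorem without solving any. Comparing a fitted probe with the
zero probe shows that erasure keeps removing new directions until it has removed
the feature--label cross-covariance. One update suffices exactly when that
vector is an eigenvector of the feature covariance, and a single matrix entry
decides whether it is. The argument treats Moore--Penrose least squares,
isotropic ridge, and transported ridge together. It also proves the multivariate
full-QR theorem and extends it to ridge probes.
\end{abstract}

\section{Introduction}

Iterative null-space projection (INLP) alternates between fitting a linear probe
and projecting its coefficient out of the features \cite{inlp}. It is tempting
to read the number of rounds as the dimension of the probed concept. Jin et
al.\ \cite{jin} refute this reading with the features $(S+aN,N)$ and the label
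$\sign(S)$, where $S$ and $N$ are independent Gaussians. All values of $a$ carry
the same information. Their main theorem says that erasure nevertheless takes
one round at $a=0$ and two rounds otherwise.

Their proof follows the coefficients through the run. The count depends on much
less. In a plane, a procedure that never stalls must finish in one or two
rounds, so it remains only to ask: \emph{when is one round enough?} This is an
eigenvector condition on the covariance matrix. Regularization cannot affect it,
because one penalty shifts that matrix by a multiple of the identity and the
other rescales it.

This note gives:
\begin{enumerate}
\item A proof of the main theorem \cite[Theorem~1]{jin} that computes no probe
coefficient and needs no separate case for singular fits.
\item A proof of the full-QR theorem \cite[Theorem~2]{jin} by the same argument,
valid for every ridge weight.
\item A supplement, used in neither proof, that identifies the final erased
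subspace in any dimension.
\end{enumerate}

\section{Related Work}

\paragraph{Erasure and cross-covariance.}
The closest work is \cite{jin}, which contains the only earlier proofs of these
theorems known to us. The construction, the guarding-rank argument, and the plan
of comparing the first probe with the cross-covariance come from there.
Table~\ref{tab:comparison} lists the steps we replace. Earlier, Ravfogel et al.\
observed that one INLP regression step generally misses the optimal direction,
which is the cross-covariance \cite{rlace}. Belrose et al.\ showed that an affine
edit guards a label linearly exactly when it annihilates the cross-covariance
\cite{leace}. The INLP paper already discusses the orthogonality of successive
probes \cite{inlp}.

\paragraph{Suppressors and invariant subspaces.}
The second coordinate of $(S+aN,N)$ is a classical suppressor variable: it is
independent of the label, but a probe uses it to cancel noise. Haufe et al.\ use
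such examples to separate probe weights from signal patterns, which differ by a
factor of the covariance matrix \cite{haufe}; see also \cite{wilming}. The
eigenvector condition is familiar from partial least squares. There the
population number of components is the dimension of the smallest
covariance-invariant subspace containing the cross-covariance
\cite{helland,envelopes}. We borrow this viewpoint, but no proof below relies on
a result from these papers.

\begin{table*}[t]
\caption{Steps in the original proofs and their replacements.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.40\textwidth}p{0.35\textwidth}@{}}
\toprule
Step & Jin et al.\ \cite{jin} & This note \\
\midrule
First scalar fit & Solved once for each penalty & One entry of the covariance \\
Second scalar fit & Reduced to the retained line, then solved separately for
$\lambda>0$ and $\lambda=0$ & Comparison with the zero probe
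(Proposition~\ref{prop:progress}) \\
Second block fit & Explicit complement, projector, edited covariance, and
pseudoinverse & The same comparison \\
Sufficient dimension $r$ & Gaussian conditional-covariance formula &
Uncorrelated jointly Gaussian variables are independent \\
\bottomrule
\end{tabular}
\end{table*}

\section{Erasure Counts and Covariance Eigenvectors}

\subsection{Quantities and Procedure}

Features $X\in\R^d$ and targets $Y\in\R^r$ are centered, square-integrable row
vectors. Write $\Sigma=\Cov(X)\succ0$ and $C=\Cov(X,Y)$. The \emph{sufficient
linear dimension} is the least number of columns of a matrix $B$ with
$Y\perp X\mid XB$. The \emph{guarding rank} is the least $\rank(I-T)$ for which
$XT$ is independent of $Y$.

Fix a ridge weight $0\leq\lambda<\infty$ and a penalty matrix $\Gamma\succ0$.
Given an orthogonal projector $P$, the \emph{probe on $XP$} is the minimizer of
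least Frobenius norm of
\[
 J(W)=\mathbb E\lVert Y-XPW\rVert^2
      +\lambda\operatorname{tr}(W^\top\Gamma W).
\]
This is the ridge solution for $\lambda>0$ and the Moore--Penrose solution for
$\lambda=0$. The minimizers of $J$ are the solutions of the normal equation
\begin{equation}
 (P\Sigma P+\lambda\Gamma)W=PC,
 \label{eq:normal}
\end{equation}
and the least-norm solution depends linearly on the right side.

\begin{center}
\fbox{\begin{minipage}{0.93\columnwidth}
\small
\textbf{Algorithm 1: Cumulative Euclidean erasure.}
Let $V_k$ be the removed subspace, with $V_0=\{0\}$, and let $P_k$ be the
orthogonal projector onto $V_k^\perp$. In round $k\geq1$:
\begin{enumerate}
\item Let $W_k$ be the probe on $XP_{k-1}$.
\item If $W_k=0$, stop with \emph{count} $K=k-1$ and \emph{cumulative edit rank}
$\rank(I-P_K)=\dim V_K$.
\item Otherwise set $V_k=V_{k-1}\oplus\col(P_{k-1}W_k)$.
\end{enumerate}
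\end{minipage}}
\end{center}

For a scalar target this is the procedure of \cite[Theorem~1]{jin}, with $V_k$
the span of their orthonormal basis $U_k$. That theorem allows two penalties.
The \emph{isotropic} penalty has $\Gamma=I$. The penalty \emph{transported}
along $X=X_0A$ is $\lVert Aw\rVert^2$. In every model below $\Cov(X_0)=I$, so
its matrix is $A^\top A=\Sigma$. The first fit therefore satisfies
\begin{equation}
 MW_1=C,\qquad M\in\{\Sigma+\lambda I,\ (1+\lambda)\Sigma\}.
 \label{eq:first}
\end{equation}
Either matrix $M$ is invertible and has the same eigenvectors as $\Sigma$.

\subsection{Erasure Does Not Stall}

\begin{proposition}[Comparison with the zero probe]
\label{prop:progress}
For a scalar target and any orthogonal projector $P$, the probe $w$ on $XP$
satisfies
\[
 Pw=0\iff w=0\iff PC=0.
\]
\end{proposition}
\begin{proof}
The least-norm minimizer is zero exactly when zero is a minimizer, which by
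\eqref{eq:normal} means $PC=0$. If $Pw=0$, then zero makes the same predictions
as $w$ and pays no penalty. It is then a minimizer, so $w=0$. The converse is
immediate.
\end{proof}

\subsection{Scalar Shear Construction}

\begin{theorem}[Ridge count under a shear; Jin et al.]
\label{thm:scalar}
Take independent standard Gaussians $S$ and $N$, the label $Y=\sign(S)$, and the
features $X_a=(S+aN,N)$ with $a\in\R$. For every finite $\lambda\geq0$ and either
penalty, the count and cumulative edit rank of Algorithm~1 both equal one if
$a=0$ and two if $a\neq0$. Sufficient linear dimension and guarding rank equal
one for all $a$.
\end{theorem}
\begin{proof}
Here $C=\mathbb E|S|\,e_1\neq0$, where $e_1=(1,0)^\top$. By
Proposition~\ref{prop:progress}, each update removes one new dimension, and the
run stops exactly when $e_1\in V_k$. Since $d=2$, the count and edit rank are
one if $W_1$ is parallel to $e_1$ and two otherwise. By \eqref{eq:first}, the
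former holds exactly when $e_1$ is an eigenvector of $M$, or equivalently of
$\Sigma$. As
\[
 \Sigma e_1=(1+a^2,\ a)^\top,
\]
this happens exactly when $a=0$.

The statistic $X_a(1,-a)^\top=S$ determines $Y$, and zeroing the first
coordinate leaves $(0,N)$, which is independent of $Y$. Thus sufficient
dimension and guarding rank are at most one. Neither is zero, because $Y$ is not
independent of $X_a$.
\end{proof}

This completes the proof of the main theorem. Two variants considered in
\cite{jin} need no further work. The accepted residuals $P_{k-1}W_k$ are
nonzero, so a nonnegative acceptance threshold below their norms gives the same
counts. The guarding rank is also one under any attacker-based criterion that
label-independent features pass and the intact features fail.

\subsection{Multivariate Shear Construction}

The full-QR procedure of \cite[Theorem~2]{jin} takes $\lambda=0$ and removes an
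orthonormal basis $Q_k$ of $\col(W_k)$ itself. This is the update of
Algorithm~1. Indeed, $P_{k-1}W_k$ makes the same predictions as $W_k$ and has no
larger norm, so the two are equal at $\lambda=0$. Hence
$P_{k-1}(I-Q_kQ_k^\top)=P_k$, and the cumulative map is an orthogonal projector.
Their theorem is thus the case $\lambda=0$ of the next one.

\begin{theorem}[Full-QR count under a shear]
\label{thm:block}
Take independent $S,N\sim\mathcal N(0,I_r)$, the target $Y=S$, and
$X_a=(S+aN,N)\in\R^{2r}$. For every finite $\lambda\geq0$ and either penalty,
Algorithm~1 stops exactly when the edited cross-covariance vanishes. It has
count one and edit rank $r$ if $a=0$, and count two and edit rank $2r$ if
$a\neq0$. Sufficient linear dimension and guarding rank equal $r$ for all $a$.
\end{theorem}
\begin{proof}
Now $C=[I_r,0]^\top$. Put $E=\col(C)$. For $v\in\R^r$, the vector $W_kv$ is the
probe for the scalar target $Yv$. By Proposition~\ref{prop:progress}, the
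matrices $P_{k-1}W_k$, $W_k$, and $P_{k-1}C$ have the same kernel. This gives the
stopping rule and shows that round $k$ removes
\[
 \rank(P_{k-1}C)=r-\dim(E\cap V_{k-1})
\]
new dimensions. By \eqref{eq:first}, $V_1=M^{-1}E$. A vector $x=(s,0)\in E$
therefore lies in $V_1$ exactly when $\Sigma x=((1+a^2)s,as)$ lies in $E$, that
is, when $as=0$. So the second fit is zero if $a=0$, and otherwise removes the
remaining $r$ dimensions.

The statistic $X_a[I_r,-aI_r]^\top=S$ and the edit that zeroes the first block
bound sufficient dimension and guarding rank by $r$. If $B$ has fewer than $r$
columns, then $B^\top Cv=0$ for some $v\neq0$. By joint Gaussianity, $Yv$ is
independent of $X_aB$. Sufficiency would make it independent of $X_a$,
contradicting $Cv\neq0$. Finally, a guard $T$ has $T^\top C=0$, so
$(I-T)^\top$ fixes $E$ pointwise and has rank at least $r$.
\end{proof}

\subsection{The Erased Subspace in Any Dimension}

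The eigenvector test is the first case of a general rule. Let
\[
 \mathcal K=\col[C,\Sigma C,\Sigma^2C,\ldots]
\]
be the smallest $\Sigma$-invariant subspace containing $\col(C)$. This is the
predictor envelope of \cite{envelopes}.

\begin{proposition}[Final erased subspace]
\label{prop:envelope}
For any $\Sigma\succ0$, any $C$, any finite $\lambda\geq0$, and
$\Gamma\in\{I,\Sigma\}$, Algorithm~1 terminates with $V_K=\mathcal K$. For a
scalar target, $K=\dim\mathcal K$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:progress} to each column. Every update enlarges the
removed subspace, by exactly one dimension for a scalar target, and the run ends
with $\col(C)\subseteq V_K$. We prove $V_k\subseteq\mathcal K$ and
$\Sigma V_k\subseteq V_K$ by induction on $k\leq K$. Both hold at $k=0$. For the
step, write $P=P_{k-1}$. Then $Px-x\in V_{k-1}$ for all $x$, and
$V_k=V_{k-1}+\col(W_k)$.

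Since $V_{k-1}\subseteq\mathcal K$, the projector $P$ preserves $\mathcal K$. So
does the symmetric matrix in \eqref{eq:normal}, and so does its pseudoinverse,
which is a polynomial in it. Hence $\col(W_k)\subseteq\mathcal K$.

Next, let $w$ be a column of $W_k$. Since $V_{k-1}$ and $\Sigma V_{k-1}$ lie in
$V_K$, reducing \eqref{eq:normal} modulo $V_K$ gives
$\Sigma w+\lambda\Gamma w\in V_K$. As $w\in V_K$, either choice of $\Gamma$
yields $\Sigma w\in V_K$. This closes the induction.

Thus $V_K$ is a $\Sigma$-invariant subspace of $\mathcal K$ containing
$\col(C)$, and so equals $\mathcal K$.
\end{proof}

Consequently a rank-one concept can have any count $m\in\{1,\ldots,d\}$. Take
$H\sim\mathcal N(0,I_d)$ and $Y=\sign(H_1)$. Let the $j$th feature be
$H_j+H_{j+1}$ for $j<m$ and $H_j$ for $j\geq m$, an invertible change of
coordinates. Then $C$ is a nonzero multiple of $e_1$, and $\Sigma$ is
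tridiagonal with $\Sigma_{j+1,j}\neq0$ exactly for $j<m$. Hence $\mathcal K$ is
spanned by $e_1,\ldots,e_m$, and $K=m$. For every $m$, the linear statistic
$H_1$ is sufficient and zeroing the first feature is a guard.

\section{Limitations}

These results concern population squared loss, cumulative projection, and exact
stopping. Because the proofs compute no coefficient, they do not measure how
much signal survives the first edit. The formulas in \cite{jin} do, and they
remain the right tool for score thresholds. Equation~\eqref{eq:first} and
Proposition~\ref{prop:envelope} cover penalties transported from white features,
as in the original theorems, and make no claim about arbitrary $\Gamma$. We do
not revisit the transported-metric equivariance proposition or the experiments
of \cite{jin}.

\section{Conclusion}

The count separation of Jin et al.\ follows from two observations. Least-squares
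erasure makes progress until the cross-covariance is gone, and a single scalar
update achieves this only when the cross-covariance is an eigenvector of the
feature covariance. A nonzero shear destroys that eigenvector relation while
leaving sufficient dimension and guarding rank unchanged.

\end{document}
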